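# The price of software: Sharp bounds on the size of almost closed macroscopic levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A macroscopic level is informationally closed when the microscopic past says nothing about its future beyond what its own past already says. Exact closure is fragile, so it is natural to ask how nearly it can be attained by a level of limited size. We determine the worst case for stationary ergodic processes with discrete values and at most $B$ bits of excess entropy. A level must retain a given binary observable and take at most $K$ values, but may depend on the entire microscopic past. For fixed $B$, the worst-case failure of closure of the best such level over a horizon of $L$ steps is $(1+o(1))\,BL/(L+\log^*K)$ bits as $L+\log^*K\to\infty$, where $\log^*$ is the iterated logarithm. Hence almost closed levels of bounded size exist at every finite horizon, the bound being a tower of exponentials whose height we find to leading order. At infinite horizon, no fixed size guarantees anything better than the trivial value $B$. For Markov chains and fixed $L$, the worst case is instead $(1+o(1))\,B/\log^*K$ as $K\to\infty$.

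## I. INTRODUCTION

Someone who wants to predict one feature of a large system usually has to follow a few other features as well. These have causes of their own, which call for further variables. A macroscopic theory is possible when this regress ends long before the whole system has been included.

Rosas *et al.* [1] describe the levels at which the regress ends exactly, and liken them to software. They prove that informational and causal closure coincide, and they connect both with lumpability of the causal states. As they point out, exact lumpability is exceptional, and applications rely on approximate versions of it. A natural strengthening of their theory would therefore guarantee a small, almost closed level around any feature of interest.

Here we determine how far such a guarantee can go when the system is constrained only by its excess entropy, the information that its past shares with its future. We keep two distinctive aspects of Ref. [1]: a level can be any function of the microscopic history, and closure is tested at all horizons.

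At each finite horizon a guarantee exists, and it is independent of the number of microscopic states. The size it requires is a tower of exponentials, and we construct processes showing that the height of our tower is asymptotically optimal, including the leading constant. For general processes this height is proportional to the horizon, so that no guarantee survives when all horizons are tested together. For Markov chains its leading term is the same at every fixed horizon.

Section II introduces the quantities involved, and Section III explains the results. Section IV describes the two extremal systems, and Section V discusses consequences and earlier work. The Appendix contains the formal statements and all proofs.

## II. PRELIMINARIES

### A. From closure to leak

Let $\mathbf X$ be a stationary process and $Z_t=g(X_{\le t})$ a coarse-graining of it. We call

$$\Lambda_L(\mathbf Z)=I(X_{\le0};Z_1,\dots,Z_L\mid Z_{\le0})$$

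the *leak* of $\mathbf Z$ at horizon $L$. Information closure means that the leak vanishes for every $L$ [1, Definition 4].

The leak also measures the failure of causal closure. The proof of Theorem 1 in Ref. [1] identifies it with the predictive advantage of the $\upsilon$-machine of $\mathbf Z$, which sees the microscopic past, over its $\epsilon$-machine, which sees only the macroscopic past. For $L=1$ it is the transfer entropy that Barnett and Seth call dynamical dependence [2].

### B. What must a level explain?

A constant level has no leak, and neither does $\mathbf X$ itself. To exclude the first, we fix a binary observable $Y_t=f(X_t)$ and require that it can be read from $Z_t$. To exclude the second, we allow $Z_t$ at most $K$ values.

The natural scale for the leak is the excess entropy $\mathbf E(\mathbf X)=I(X_{\le0};X_{\ge1})$ [3]. If this is at most $B$, then the observable alone leaks at most $B$ bits at any horizon. The question is how much of this can be removed by adding variables.

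## III. A QUANTITATIVE APPROACH TO CLOSURE

### A. How small can the leak be made?

Write $\Lambda^*(B,L,K)$ for the leak of the best level with at most $K$ values, in the worst case over binary observables of stationary ergodic processes with $\mathbf E\le B$ (Definition 2). Let $\log^*K$ be the height of the shortest tower of twos that reaches $K$. Our main result (Theorem 1) is that, for fixed $B$ and as $L+\log^*K\to\infty$,

$$\Lambda^*(B,L,K)=(1+o(1))\;B\,\frac{L}{L+\log^*K}.$$

The estimate holds whatever the relative sizes of $L$ and $\log^*K$. In particular, the size needed to guarantee a leak of at most $\eta\le B/2$ is a tower of height

$$(1+o(1))\,L\,(B/\eta-1)\qquad\text{as }L/\eta\to\infty.$$

Thus merely halving the trivial bound costs one exponentiation per step of horizon. At infinite horizon, $\Lambda^*(B,\infty,K)=B$ for every $K\ge2$.

### B. A choice between two levels

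The formula comes from comparing two candidates. Let $D$ be the information that the microscopic past carries about the next $L$ values of the observable. The first candidate is the observable itself, which leaks at most $D$.

The second divides time into blocks of length $h$. Using only data from the current block, its last symbol reports a rounded prediction of the next $L$ observations. Each earlier symbol reports a rounded prediction of the symbol that follows it. This takes $h$ exponentiations, and leaves essentially only the information that crosses block boundaries. The last symbol accounts for part of that information, and we show that at most about $B-D$ bits per block remain. The leak at horizon $L$ is then at most about $L(B-D)/h$.

The better candidate leaks at most about $BL/(L+h)$, whatever the value of $D$ (Proposition 1).

### C. Markov chains and lumpability

If $\mathbf X$ is a Markov chain, the factor $L$ disappears. For fixed $B$ and $L$, the worst-case leak is $(1+o(1))B/\log^*K$ as $K\to\infty$ (Theorem 2).

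The upper bound is attained by spatial coarse-grainings, which are the partitions examined by lumping algorithms. The lower bound holds against all functions of the history. For Markov chains, therefore, giving a level memory does not improve the worst-case guarantee to leading order.

## IV. CASE STUDIES

Both extremal systems are idle most of the time and occasionally perform a run of fixed length. The frequency of runs is chosen to keep the excess entropy below $B$.

### A. A table and an address

A run begins by displaying a huge table of random bits. Each row of the table is a smaller table, and so on through $h$ layers. The system then displays random row numbers, one per step, until a last table with $c$-bit entries has been selected. It waits for $L$ steps. Finally it spells out, through the observable, a random row number and the entry stored there.

Apart from the timing of the run, the past and future share at most the $c$ bits of that entry. A level that learns the entry after the wait leaks those bits at $L$ different times.

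To avoid this, the level must know a sizeable fraction of the last table before the wait. It cannot announce that much without a large leak unless it already knew a comparable fraction of the preceding table. This requirement propagates to the first table, which is too large to report (Proposition 3). A run of about $L+h$ steps thus leaks about $Lc$ bits in total, which gives the ratio $L/(L+h)$.

### B. A cascade of codes

A Markov chain would have to carry the selected tables in its state, which would make its excess entropy enormous. We therefore replace tables by error-correcting codes over an alphabet of size $2^c$. Each state specifies a codeword, and the next state consists of a random position together with the symbol found there. Consecutive states share exactly $c$ bits.

Distinct codewords rarely agree. This lets us show that a level which starts without knowing the state gains only $O(\log h)$ bits of predictive power for free over $h$ steps. The rest of the $c$ bits must leak (Proposition 4).

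## V. DISCUSSION

### A. What the bounds say about software

At a fixed horizon and tolerance, every binary observable of an ergodic process with bounded excess entropy lies in an almost closed level of bounded size. The mere existence of such a level is therefore no evidence of special organisation in a sufficiently large system. The evidence lies in how small the level is, and over what horizon it stays closed.

Our upper bounds count the values of $Z_t$. The lower bounds also apply when size is measured by the entropy rate of the level, or by the entropy of the causal states of its $\epsilon$-machine (Corollary 1). Hence they limit the simplicity of the software itself.

These are worst-case statements. The extremal systems have finite but enormous alphabets, as they must, since $\mathbf X$ is a closed level of itself.

### B. Related literature and future work

Information flow from micro to macro is an established measure of the failure of closure [2, 4], and related objectives are used to aggregate Markov chains [5]. Shalizi and Moore proposed refining an observable until it predicts itself [6]. To our knowledge, worst-case bounds on the size of almost closed levels with memory have not been given before.

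The closest quantitative results concern regular partitions of graphs. Gowers showed that Szemerédi's lemma requires a tower [7], and Fox and Lovász determined the order of its height for one version of the lemma [8]. Garbe and Hladký obtained a lower bound with height of order $\eta^{-1/3}$ for partitions that equalise degrees up to $\eta$, a condition akin to approximate lumpability [9]. These results treat static partitions under other error measures, and involve neither a horizon nor functions of a history. Our bounds cover both and match in the leading constant. The use of exponentially growing layers, each forcing the next, goes back to Gowers.

Several other tools are borrowed. Lemma 1 is a version of the approximate sufficient statistics of Hirche and Winter [10]. Lemma 2 uses markers in the manner of Rokhlin's lemma, and Proposition 2 is an entropy-increment argument like Tao's [11]. Our nested tables form a finite split-word process, a construction from Vershik's theory of filtrations [12]. Their analysis follows the idea of round elimination in communication complexity [13].

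We leave open whether Markov chains admit a size bound at infinite horizon, and how the bounds change under detailed balance.

### C. Final remarks

Excess entropy alone guarantees approximate closure at finite horizons, but only at sizes far beyond practical use. A general explanation of why natural systems have small closed levels will need further hypotheses, such as locality, symmetry or a separation of time scales.

## APPENDIX: THE CALCULUS OF LEAKS

### 1. Scenario and basic assumptions

Throughout, $\mathbf X=(X_t)_{t\in\mathbb Z}$ is stationary and ergodic on a countable alphabet, with $\mathbf E=\mathbf E(\mathbf X)<\infty$, and $Y_t=f(X_t)\in\{0,1\}$. Logarithms are binary and $X_a^b=(X_a,\dots,X_b)$. We set $\mathrm{tow}(0)=1$, $\mathrm{tow}(n+1)=2^{\mathrm{tow}(n)}$ and $\log^*K=\min\{n:\mathrm{tow}(n)\ge K\}$.

**Definition 1 (Level).** A *level* is a process $Z_t=g(X_{\le t})$, with $g$ measurable and of countable range, such that $Y_t$ is a function of $Z_t$. Its *size* is the number of its values, and its *entropy rate* is $H(Z_1\mid Z_{\le0})$. Its leak is $\Lambda_L(\mathbf Z)=I(X_{\le0};Z_1^L\mid Z_{\le0})$, and $\Lambda_\infty=\sup_L\Lambda_L$.

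**Definition 2 (Worst-case leak).** For $B>0$ and $K\ge2$, let

$$\Lambda^*(B,L,K)=\sup_{\mathbf X,f:\ \mathbf E(\mathbf X)\le B}\ \ \inf_{\mathbf Z\text{ of size}\le K}\Lambda_L(\mathbf Z).$$

Define $\Lambda^*_{\rm M}$ in the same way, with $\mathbf X$ restricted to first-order Markov chains.

We will use three elementary facts. First, $\Lambda_L=\sum_{t=1}^LI(X_{\le0};Z_t\mid Z_{<t})$, and each term is at most $I(X_{<t};Z_t\mid Z_{<t})$. Together with data processing, this gives

$$\Lambda_1(\mathbf Z)\le\Lambda_L(\mathbf Z)\le L\Lambda_1(\mathbf Z),\qquad \Lambda_L(\mathbf Y)\le I(X_{\le0};Y_1^L)\le\mathbf E.\tag{1}$$

Second, every stationary sequence $(V_k)$ satisfies

$$I(V_0;V_{>0})=I(V_0;V_{<0}),\tag{2}$$

since the chain rule expands both sides as $\sum_{k\ge1}I(V_0;V_k\mid V_1^{k-1})$.

Third, suppose that $S$ has $n$ independent rows $S[u]$, and that $U$ is a uniform row number independent of $(S,C)$. Then

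$$I(S[U];C)\le I(S[U];C\mid U)=\frac1n\sum_uI(S[u];C)\le\frac{I(S;C)}n.\tag{3}$$

### 2. Rounded predictions and clocks

**Lemma 1.** *Let $A$ be any random variable, let $V$ take at most $N$ values, and let $0<\delta\le1$. There is a function $Q$ of $A$, with at most $(4N/\delta)^N$ values, such that $H(V\mid Q)\le H(V\mid A)+\delta$.*

*Proof.* Put $r=\lceil2N/\delta\rceil$ and $Q=(\lceil r\,p(v\mid A)\rceil)_v$. This vector has at most $(r+1)^N\le(4N/\delta)^N$ values. Normalising it gives a distribution $\hat p$, determined by $Q$, with $\hat p(v)\ge p(v\mid A)\,r/(r+N)$. Hence

$$H(V\mid Q)\le\mathbb E[-\log\hat p(V)]\le H(V\mid A)+\log(1+N/r)\le H(V\mid A)+\delta.\qquad\blacksquare$$

We call $Q$ a *$\delta$-prediction* of $V$ from $A$. To count the values of iterated predictions, fix an integer $M\ge2$ and put $a_0=2^{3M}$ and $a_{j+1}=2^{a_j^2}$. Then

$$a_j\ge8M^2,\qquad a_j^{2Ma_j}\le a_{j+1},\qquad a_j^3\le\mathrm{tow}(j+\log^*M+4).\tag{4}$$

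The second inequality holds because $a_j/\log a_j\ge2^{3M}/(3M)\ge2M$. The third follows from $a_0^3=2^{9M}$ and $a_{j+1}^3\le2^{a_j^3}$.

A level has no external clock with which to locate blocks. The next lemma extracts one from the past.

**Lemma 2.** *Suppose that there are sets of pasts with arbitrarily small positive probability. Let $g_1,\dots,g_h$ be finite-valued functions of the past, indexed modulo $h$. Put $G_t=g_t(X_{\le t})$ and*

$$\ell=\frac1h\sum_{t=1}^h\big[H(G_t\mid G_{<t})-H(G_t\mid X_{<t})\big].$$

*For each $\delta>0$ there is a process $\Phi_t=\varphi(X_{\le t})\in\mathbb Z/h\mathbb Z$ such that $Z_t=(\Phi_t,g_{\Phi_t}(X_{\le t}))$ satisfies $\Lambda_1(\mathbf Z)\le\ell+\delta$.*

*Proof.* Let $\Theta_t=\Theta_1+t-1$ modulo $h$, with $\Theta_1$ uniform and independent of $\mathbf X$. Put $\tilde Z_t=(\Theta_t,g_{\Theta_t}(X_{\le t}))$. By stationarity,

$$\ell=H(\tilde Z_1\mid\tilde Z_{\le0})-H(\tilde Z_1\mid X_{\le0},\Theta_1).$$

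Choose $w$ with $H(\tilde Z_1\mid\tilde Z_{-w}^0)\le H(\tilde Z_1\mid\tilde Z_{\le0})+\delta/2$.

Take a set of pasts of probability $\beta>0$, and call $s$ a *marker* if $X_{\le s}$ belongs to it. Let $\tau_t$ be the time elapsed since the last marker strictly before $t$, which is finite by ergodicity. For each residue $r$, let $\mathbf Z^{(r)}$ be the process obtained from $\Phi_t=\tau_t+r$.

Let $\rho$ be an independent uniform residue, and couple the constructions by setting $\Theta_1=\tau_1+\rho$. Then $Z^{(\rho)}_1=\tilde Z_1$. Since $\tau_1$ is a function of $X_{\le0}$,

$$\frac1h\sum_rH(Z^{(r)}_1\mid X_{\le0})=H(\tilde Z_1\mid X_{\le0},\Theta_1).$$

Moreover,

$$\frac1h\sum_rH(Z^{(r)}_1\mid Z^{(r)}_{\le0})\le H\big(Z^{(\rho)}_1\mid Z^{(\rho)}_{-w},\dots,Z^{(\rho)}_0\big).$$

The processes $\mathbf Z^{(\rho)}$ and $\tilde{\mathbf Z}$ agree on $[-w,1]$ unless $[-w,0]$ contains a marker, which has probability at most $(w+1)\beta$. Entropy is continuous on a fixed finite alphabet, so for small $\beta$ the last entropy is at most $H(\tilde Z_1\mid\tilde Z_{\le0})+\delta$. Subtracting the two displays shows that some $r$ has $\Lambda_1(\mathbf Z^{(r)})\le\ell+\delta$. $\blacksquare$

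### 3. Building almost closed levels

**Proposition 1.** *Let $h,L\ge1$ be integers and $M=L+h$. There is a level of size at most $\mathrm{tow}(h+\log^*M+4)$ with*

$$\Lambda_L(\mathbf Z)\le\frac LM\Big(\mathbf E+\frac1M\Big).$$

*Proof.* If the hypothesis of Lemma 2 fails, the past almost surely takes one of finitely many values. Then $\mathbf Y$ has entropy rate zero and hence no leak. We may therefore assume that hypothesis.

Put $\delta=1/(2hM)$ and $F=Y_{h+1}^{h+L}$. We define $G_t=(Y_t,Q_t)$ for $t=h,h-1,\dots,1$ in turn. Here $Q_h$ is a $\delta$-prediction of $F$ from $X_1^h$, and for $t<h$, $Q_t$ is a $\delta$-prediction of $G_{t+1}$ from $X_1^t$. Applying the same functions in every block of length $h$ defines $G_t$ for all $t$.

The variable $F$ has at most $a_0$ values. Since $4/\delta\le a_j$ and $2a_j^{2a_j}\le a_{j+1}$ by (4), induction shows that $G_t$ has at most $a_{h+1-t}$ values for $1\le t\le h$. The level supplied by Lemma 2 thus has size at most $ha_h\le a_h^3$, as required.

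We now bound $\ell$. The predictions within a block give

$$H(G_1^h)\le\sum_{t=1}^hH(G_t\mid X_1^{t-1})+(h-1)\delta.$$

As $G_t$ is a function of $X_1^t$,

$$\sum_{t=1}^h\big[H(G_t\mid X_1^{t-1})-H(G_t\mid X_{<t})\big]\le\sum_{t=1}^hI(X_t;X_{\le0}\mid X_1^{t-1})=I(X_1^h;X_{\le0}).$$

Also, $\sum_{t=1}^hH(G_t\mid G_{<t})=H(G_1^h)-I(G_1^h;G_{\le0})$. We combine these three relations and apply (2) to the sequences of blocks of $X$ and of $G$. This yields

$$h\ell\le I(X_1^h;X_{>h})-I(G_1^h;G_{>h})+(h-1)\delta.$$

The last prediction gives $I(G_1^h;G_{>h})\ge I(Q_h;F)\ge I(X_1^h;F)-\delta$. Write $D=I(X_{\le h};F)$. Because $F$ is a function of $X_{>h}$,

$$h\ell\le I(X_1^h;X_{>h}\mid F)+h\delta\le I(X_{\le h};X_{>h}\mid F)+h\delta=\mathbf E-D+h\delta.$$

By Lemma 2 and (1), we obtain a level with $\Lambda_L\le L(\mathbf E-D)/h+2L\delta$. The level $\mathbf Y$ has $\Lambda_L\le D$. Averaging these two bounds with weights $h/M$ and $L/M$ gives $(L/M)(\mathbf E+2h\delta)$, so one of the two levels satisfies the claim. $\blacksquare$

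For Markov chains, a whole horizon can be predicted from the present state. This gives a better bound.

**Proposition 2.** *Let $\mathbf X$ be a Markov chain, let $h,L\ge1$, and put $M=L+h$. There is a spatial level $Z_t=g(X_t)$ of size at most $\mathrm{tow}(h+\log^*M+4)$ with $\Lambda_L(\mathbf Z)\le(\mathbf E+1/M)/h$.*

*Proof.* Put $\delta=1/(hM)$ and $\mathbf Z^{(0)}=\mathbf Y$. Given $\mathbf Z^{(k)}$, let $F_k=(Z^{(k)}_1,\dots,Z^{(k)}_L)$ and let $Q_k(X_0)$ be a $\delta$-prediction of $F_k$ from $X_0$. Set $Z^{(k+1)}_t=(Z^{(k)}_t,Q_k(X_t))$. By induction $F_k$ has at most $a_k$ values, since $a_k\cdot a_k^{2La_k}\le a_{k+1}$ by (4).

The numbers $J_k=I(Z_0^{(k)};F_k)$ lie in $[0,\mathbf E]$. By the Markov property,

$$\Lambda_L(\mathbf Z^{(k)})=I(X_0;F_k)-I(Z^{(k)}_{\le0};F_k)\le J_{k+1}+\delta-J_k.$$

Averaging over $0\le k<h$ proves the claim. $\blacksquare$

### 4. From finite runs to stationary processes

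Let $A=(A_1,\dots,A_T)$ be a random word over a finite alphabet, and let $0<\pi<1/T$. Define a stationary chain of phases $P_t\in\{0,\dots,T\}$ as follows. From a phase $1\le j<T$ it moves to $j+1$. From $0$ or $T$ it moves to $1$ with probability $\pi/(1-(T-1)\pi)$, and otherwise to $0$. Each nonzero phase then has probability $\pi$.

Each run through the phases $1,\dots,T$ uses a fresh copy of $A$. Put $X_t=(j,A_j)$ when $P_t=j\ge1$, and $X_t=0$ otherwise. This process is ergodic, has a finite alphabet, and is Markov of order at most $T$. If $A$ is a Markov chain, then $\mathbf X$ is an irreducible, aperiodic Markov chain.

To study a level during one run, we condition on $P_1=1$. The word $A$ shown at times $1,\dots,T$ is then independent of $X_{\le0}$. Under this conditioning, put

$$C_j=(X_{\le0},Z_1^j),\qquad\lambda_j=I(A_1^j;Z_{j+1}^{j+L}\mid C_j),\qquad\lambda=\sum_{j=1}^T\lambda_j.$$

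All expressions involving $C_j$ refer to this conditional law.

**Lemma 3.** *For this process and every level $\mathbf Z$,*

$$\mathbf E\le\pi\Big[T\log\frac e\pi+\sum_{j<T}I(A_1^j;A_{j+1}^T)\Big],\qquad\Lambda_L(\mathbf Z)\ge\pi\lambda,\qquad I(A_1;C_1)\le\frac{H(Z_1\mid Z_{\le0})}\pi.$$

*Proof.* We have $\mathbf E\le H(P_0)+I(X_{\le0};X_{\ge1}\mid P_0)$ and $H(P_0)\le T\pi\log(e/\pi)$. Given $P_0=j$, the past and future depend on each other only through the current word. This proves the first inequality.

Since $P_0$ is a function of $X_{\le0}$, the chain rule and stationarity give

$$\Lambda_L(\mathbf Z)\ge I(X_{\le0};Z_1^L\mid Z_{\le0},P_0)\ge\pi\sum_{j=1}^TI(X_{\le j};Z_{j+1}^{j+L}\mid Z_{\le j},P_j=j).$$

The event $P_j=j$ is the event $P_1=1$. By the chain rule, moving $X_{\le0}$ into the conditioning cannot increase the $j$th term, and it turns that term into $\lambda_j$.

Finally, $\pi I(A_1;C_1)\le\pi H(Z_1\mid X_{\le0},P_1=1)\le H(Z_1\mid Z_{\le0})$. $\blacksquare$

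### 5. The table process

**Proposition 3.** *Fix $B>0$, and let $h,L\ge1$ be integers with $M=L+h$ sufficiently large in terms of $B$. There is a finite-alphabet process of finite Markov order, with $\mathbf E\le B$ and a binary observable, for which every level of entropy rate at most $\mathrm{tow}(h)$ has*

$$\Lambda_L(\mathbf Z)\ge\frac{BL}M\Big(1-O\Big(\frac{\log M}{\sqrt M}\Big)\Big).$$

*Proof.* *Construction.* Put $c=\lceil\sqrt M\rceil$, $n_h=2^c$ and $s_h=c2^c$. For $i=h-1,\dots,1$, put

$$n_i=2^{\lfloor s_{i+1}/M^3\rfloor},\qquad s_i=n_is_{i+1}.$$

For large $M$ we have $2^c\ge2M^3$. The numbers $y_i=s_i/M^3$ then satisfy $y_h\ge2$ and $y_i\ge2^{y_{i+1}}$. Hence $s_1\ge M^3\,\mathrm{tow}(h)$.

Let $S_1$ consist of $s_1$ independent fair bits. For $i=1,\dots,h$, divide $S_i$ into $n_i$ equal rows, draw an independent uniform row number $U_i$, and set $S_{i+1}=S_i[U_i]$. Every $S_i$ consists of independent fair bits, and the final entry $V=S_{h+1}$ has $c$ bits.

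The word $A$ has length $T=M+2c$ and consists of, in order:

- the $h$ symbols $S_1,U_1,\dots,U_{h-1}$;
- $L$ blanks;
- the $c$ bits of $U_h$ and then the $c$ bits of $V$, one per step.

The observable equals the displayed bit during the last $2c$ steps of a run, and is $0$ at all other times.

For each $j$, the word $A_{j+1}^T$ is determined by $V$ and by the address bits not yet shown. Those bits are independent of $A_1^j$, so $I(A_1^j;A_{j+1}^T)\le c$. Choose

$$\pi=\frac B{T(c+3\log M)}.$$

For large $M$ we have $M^{-2}\le\pi<1/T$, and Lemma 3 gives $\mathbf E\le B$. By the same lemma, it suffices to prove that

$$\lambda\ge Lc\,(1-2/M).\tag{5}$$

In doing so we may assume that $\lambda<Lc$.

*The level knows little about the last table.* Put $\phi_i=I(S_i;C_i)/s_i$. Lemma 3 gives $\phi_1\le\mathrm{tow}(h)/(\pi s_1)\le1/M$. For $i<h$, the address $U_i$ is independent of $(S_i,C_i)$, and $S_i$ is a function of $A_1^i$. Therefore, by (3),

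$$\begin{aligned}I(S_{i+1};C_{i+1})&\le I(S_{i+1};C_i)+I(S_i,U_i;Z_{i+1}\mid C_i)\\&\le I(S_i;C_i)/n_i+\lambda_i+\log n_i.\end{aligned}$$

Dividing by $s_{i+1}\ge s_h$ gives

$$\phi_{i+1}\le\phi_i+\lambda_i/s_h+M^{-3}.\tag{6}$$

For $t\ge h$, put $\kappa_t=I(S_h;C_t)$, which is nondecreasing in $t$. As $S_h$ is a function of $A_1^h$,

$$\kappa_{t+L}-\kappa_t=I(S_h;Z_{t+1}^{t+L}\mid C_t)\le\lambda_t\qquad(h\le t\le T).\tag{7}$$

Summing (6) and using (7) at $t=h$, we obtain

$$\frac{\kappa_M}{s_h}\le\frac1M+\frac\lambda{s_h}+\frac h{M^3}\le\frac2M.$$

*The entry leaks $L$ times.* Both $U_h$ and $V$ can be read from $Z_{M+1}^T$, and $U_h$ is independent of $(S_h,C_M)$. Using (3) again,

$$\kappa_T-\kappa_M\ge I(S_h;V\mid U_h,C_M)=H(V\mid U_h,C_M)\ge c-\frac{\kappa_M}{n_h}\ge c\Big(1-\frac2M\Big).$$

Finally, summing (7) over $h\le t<T$ gives

$$\lambda\ge\sum_{t=T}^{T+L-1}\kappa_t-\sum_{t=h}^{M-1}\kappa_t\ge L(\kappa_T-\kappa_M).$$

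This proves (5). $\blacksquare$

### 6. The code process

**Proposition 4.** *Fix $B>0$, and let $h$ be sufficiently large in terms of $B$. There is a finite, irreducible, aperiodic Markov chain, with $\mathbf E\le B$ and a binary observable, for which every level of entropy rate at most $\mathrm{tow}(h)$ has*

$$\Lambda_1(\mathbf Z)\ge\frac Bh\Big(1-O\Big(\frac{\log h}{\sqrt h}\Big)\Big).$$

*Proof.* *Construction.* Put $c=\lceil\sqrt h\rceil$ and $q=2^c$. Let $k_{h+1}=8$ and $k_i=q^{k_{i+1}-4}$ for $i=h,\dots,1$. For $q\ge4$ we have $k_i\ge2^{k_{i+1}}$, so $k_1\ge\mathrm{tow}(h+2)$.

For each $i\le h$ we need nonzero linear forms $\psi_{i,u}$ on $\mathbb F_q^{k_i}$, indexed by $u\in\mathbb F_q^{k_{i+1}-1}$, such that

$$\text{for every }s\ne0,\quad\psi_{i,u}(s)=0\text{ for at most a fraction }2/q\text{ of the indices }u.\tag{8}$$

There are $q^3k_i$ indices. Choose the forms independently and uniformly among the nonzero ones. Each vanishes at a given $s\ne0$ with probability at most $1/q$. By the Chernoff and union bounds, (8) fails with probability at most $q^{k_i}e^{-q^2k_i/3}<1$. We fix a choice satisfying (8).

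Let $S_1$ be uniform on $\mathbb F_q^{k_1}$. With independent uniform indices $U_i$, put

$$S_{i+1}=(U_i,\psi_{i,U_i}(S_i))\in\mathbb F_q^{k_{i+1}}.$$

Every $S_i$ is uniform, and $I(S_i;S_{i+1})=c$.

The word $A$ consists of $S_1,\dots,S_h$ followed by $8c$ copies of $S_{h+1}$. It is a Markov chain of length $T=h+8c$. At phase $h+j$, for $1\le j\le8c$, the observable is the $j$th bit of $S_{h+1}$, and otherwise it is $0$. Choose

$$\pi=\frac B{hc+64c^2+3T\log h}.$$

For large $h$ we have $h^{-2}\le\pi<1/T$, and Lemma 3 gives $\mathbf E\le B$. Taking $L=1$ in that lemma, it suffices to prove that

$$\lambda\ge c-\log(3h^3).\tag{9}$$

*One step.* Once $X_{\le0}$ is fixed, all the variables below take finitely many values. We write $p(\cdot\mid\cdot)$ for conditional probabilities evaluated at the realised values. For $i\le h$, define

$$R_i=q\,p(S_i\mid C_i),\qquad W_i=q^{k_{i+1}}\,p(S_{i+1}\mid C_i).$$

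The mean of $p(S_1\mid C_1)$ is the probability of guessing $S_1$ by sampling from its posterior. Fano's inequality and Lemma 3 therefore give, for large $h$,

$$\mathbb ER_1\le q\,\frac{h^2\,\mathrm{tow}(h)+1}{ck_1}\le1.$$

The index $U_i$ is independent of $(S_i,C_i)$, so

$$W_i=q\sum_sp(s\mid C_i)\,\mathbf 1\{\psi_{i,U_i}(s-S_i)=0\}.$$

Separating the term $s=S_i$ and applying (8) to the others, we find that

$$W_i=R_i+\xi_i,\qquad\xi_i\ge0,\qquad\mathbb E\xi_i\le2.\tag{10}$$

For $i<h$, define also

$$\Gamma_i=\frac{p(S_i\mid C_{i+1})}{p(S_i\mid C_i)}=\frac{p(Z_{i+1}\mid S_i,C_i)}{p(Z_{i+1}\mid C_i)},\qquad\Delta_i=\frac{p(S_i\mid S_{i+1},C_i)}{p(S_i\mid S_{i+1},C_{i+1})}.$$

Since $p(S_{i+1}\mid S_i,C_i)=q^{1-k_{i+1}}$, Bayes' rule yields

$$W_i\Gamma_i\Delta_i=\frac{q\,p(S_i\mid C_{i+1})}{p(S_i\mid S_{i+1},C_{i+1})}=\frac{q\,p(S_{i+1}\mid C_{i+1})}{p(S_{i+1}\mid S_i,C_{i+1})}\ge R_{i+1}.\tag{11}$$

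Write $O_i=(S_i,C_i)$ for $i\le h$, and $O_{h+1}=(S_{h+1},C_h)$. Then

$$\mathbb E[\Gamma_i^{-1}\mid O_i]\le1,\qquad\mathbb E[\Delta_i\mid O_{i+1}]\le1,\qquad\mathbb E\log\Gamma_i=I(S_i;Z_{i+1}\mid C_i)\le\lambda_i.\tag{12}$$

The first two bounds follow by summing over the possible values of $Z_{i+1}$ and of $S_i$, respectively.

*Combining the steps.* Each relation in (10)–(12) involves only one consecutive pair $(O_i,O_{i+1})$, and the same is true of $\mathbb ER_1$ and $\mathbb E\log W_h$. To bound the last quantity, we may therefore replace the joint law of $O_1,\dots,O_{h+1}$ by the Markov chain with the same laws of consecutive pairs, keeping all the functions above unchanged. Conditioning successively along this chain, forwards and then backwards, (12) gives

$$\mathbb E\prod_{i<j}\Gamma_i^{-1}\le1,\qquad\mathbb E\prod_{j\le i<h}\Delta_i\le1\qquad(1\le j\le h).$$

Put $\zeta_1=W_1$ and $\zeta_j=\xi_j$ for $j\ge2$, so that $\mathbb E\sum_j\zeta_j\le3h$. By (10) and (11), $W_{i+1}\le\xi_{i+1}+W_i\Gamma_i\Delta_i$. Iterating,

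$$W_h\le\sum_{j=1}^h\zeta_j\prod_{j\le i<h}\Gamma_i\Delta_i\le\Big(\prod_{i<h}\Gamma_i\Big)\Big(\sum_j\zeta_j\Big)\Big(\sum_j\prod_{i<j}\Gamma_i^{-1}\Big)\Big(\sum_j\prod_{j\le i<h}\Delta_i\Big).$$

We take logarithms and apply Jensen's inequality to each of the last three factors. Returning to the original law, this gives

$$I(S_{h+1};C_h)=\mathbb E\log W_h\le\sum_{i<h}\lambda_i+\log(3h^3).$$

On the other hand, $S_{h+1}$ can be read from $Z_{h+1}^T$, so

$$\sum_{j=h}^{T-1}\lambda_j\ge I(S_h;Z_{h+1}^T\mid C_h)\ge I(S_h;S_{h+1}\mid C_h)\ge c-I(S_{h+1};C_h).$$

The last two displays imply (9). $\blacksquare$

Both lower bounds carry over to $\epsilon$-machines. We use two standard properties of the causal states $E'_t$ of $\mathbf Z$ [14]. The past and future of $\mathbf Z$ are independent given $E'_t$, and $E'_{t+1}$ is almost surely a function of $(E'_t,Z_{t+1})$.

**Corollary 1.** *The bounds of Propositions 3 and 4 also hold for every level with $H(E'_0)\le\mathrm{tow}(h)-1$, whatever its entropy rate.*

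*Proof.* The level $Z'_t=(Y_t,E'_t)$ has entropy rate at most $\mathrm{tow}(h)$. Its next $L$ values are determined by $E'_0$ and $Z_1^L$. Hence

$$\Lambda_L(\mathbf Z')\le I(X_{\le0};Z'_1,\dots,Z'_L\mid E'_0)\le I(X_{\le0};Z_1^L\mid E'_0)=\Lambda_L(\mathbf Z).\qquad\blacksquare$$

### 7. The worst-case leak

We can now put the upper and lower bounds together.

**Theorem 1.** *Fix $B>0$. For integers $L\ge1$ and $K\ge2$, put $M=L+\log^*K$. As $M\to\infty$, uniformly in $L$ and $K$,*

$$\Lambda^*(B,L,K)=\frac{BL}M\Big(1+O_B\Big(\frac{\log M}{\sqrt M}\Big)\Big).$$

*Moreover, $\Lambda^*(B,\infty,K)=B$ for every $K\ge2$. Both statements remain true if the supremum is restricted to finite-alphabet processes of finite Markov order.*

*Proof.* For the lower bound, apply Proposition 3 with $h=\log^*K$. A level of size at most $K$ has entropy rate at most $\log K\le\mathrm{tow}(h)$.

For the upper bound, put $h=\log^*K-\log^*M-5$ and $M'=L+h=M-\log^*M-5$. If $h\ge1$, Proposition 1 gives a level of size at most $\mathrm{tow}(\log^*K-1)<K$ whose leak is at most $(B+1/M')L/M'$. If $h\le0$, then $L\ge M'$, and $\mathbf Y$ satisfies the same bound by (1).

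Finally, $\Lambda^*(B,L,K)\le\Lambda^*(B,\infty,K)\le B$ for every finite $L$, and the left-hand side tends to $B$ as $L\to\infty$. $\blacksquare$

Since $\Lambda^*$ is nonincreasing in $K$, solving $BL/M=\eta$ gives the tower height stated in Section III A.

**Theorem 2.** *Fix $B>0$. If $K\to\infty$ and $\log^*L=o(\log^*K)$, in particular if $L$ is fixed, then*

$$\Lambda^*_{\rm M}(B,L,K)=(1+o(1))\,\frac B{\log^*K}.$$

*The same formula holds if only spatial levels are allowed.*

*Proof.* Put $n=\log^*K$. The lower bound, for all levels, follows from Proposition 4 with $h=n$ and from (1). For the upper bound, apply Proposition 2 with $h=n-\log^*(L+n)-5=(1-o(1))n$. The resulting level is spatial and has size at most $\mathrm{tow}(n-1)<K$. $\blacksquare$
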